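# ON THE PRICE OF FEEDBACK IN SEQUENTIAL RANDOM DISTORTION TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential random distortion testing (SeqRDT) decides whether the empirical mean of a signal with unknown distribution stays close to a nominal value. We ask how many samples this takes when a $d$-dimensional signal, observed in standard Gaussian noise, may depend on the past noise. The hypotheses are given by two positive tolerances at distance $\Delta$, and both error probabilities must be at most $e^{-L}\le 1/4$. For $d\ge2$, we prove that the minimax expected sample size exceeds Wald's bound by $\Theta(d+d^{2/3}L^{1/3})/\Delta^2$, provided that $L/d$ is large or $d^2\Delta$ is small. The constants depend only on upper bounds for $\Delta$ and for the ratio of the tolerances. The first term comes from a blind period: as $d^2\Delta\to0$, the hypotheses can be asymptotically indistinguishable for $(4-o(1))(d-1)/\Delta^2$ samples. Under the same proviso, we find the exact constant of each term where it dominates, as $d,L\to\infty$. A new recursive test attains the optimal order. By contrast, for fixed $d$ and fixed tolerances, the usual thresholds on the empirical mean lose at least order $\sqrt L/\Delta^2$ as $L\to\infty$.

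*Index Terms*— Sequential tests, random distortion testing, non-stationary signals, feedback, minimax sample size

## 1. INTRODUCTION

A sequential test collects observations until it can choose between two hypotheses, $\mathcal H_0$ and $\mathcal H_1$, with prescribed error probabilities. For independent and identically distributed (iid) observations, Wald's theory [1] says how long this must take. To separate two Gaussian means at distance $\Delta$ with error probabilities $e^{-L}$, about $2L/\Delta^2$ samples are necessary and sufficient on average, in any dimension. The correction to this formula is bounded for simple hypotheses [2], and is of order $\log L$ in classical composite problems [3].

Random distortion testing (RDT) [4] drops the requirement that the law of the signal be known. Khanduri, Pastor, Sharma and Varshney [5] made it sequential, with hypotheses that constrain only the empirical means of the signal. Their test waits for a buffer of $M$ samples and then compares the empirical mean of the observations with two thresholds. Under an assumption on the signal's empirical mean, they show that it stops almost surely and that its error probabilities vanish as $M\to\infty$. Error bounds followed in [6]. These results do not say how many samples the problem itself requires, or whether a buffer is needed.

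In [5], signal and noise are called independent when their samples *at the same instant* are independent. The signal may therefore react to earlier noise, as it does when a controller or an attacker acts on past measurements. We study such closed-loop signals in the vector setting of [4] and reach three conclusions.

1. For $d\ge2$ and a small gap, a buffer is unavoidable. No test is appreciably better than a coin toss before about $4(d-1)/\Delta^2$ samples. Without feedback, a sample size free of $d$ suffices in the same limit.
2. For fixed $d\ge2$ and fixed positive tolerances, the correction to Wald's formula has order $L^{1/3}$ as $L\to\infty$.
3. The thresholds of [5] give a correction of order at least $L^{1/2}$. The optimal order is attained by two recursive means whose gains differ from $1/n$ by terms of order $n^{-4/3}$.

Running averages of conditional means are also the target of confidence sequences [7], including confidence balls for vectors [8]. Inverting such balls gives valid tests for our problem, but they too have the $L^{1/2}$ correction. If *each* conditional law is confined to a convex set, an adaptive adversary does not change the optimal error exponents [9]. Here only running averages are constrained. Separations between oblivious and adaptive adversaries are known in fixed-sample robust mean testing [10]. There the adaptive adversary sees the sample and then corrupts it, whereas our signal never sees present or future noise.

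The blind period uses the fastest-separating co-adapted coupling of two Brownian motions at deterministic distance [11]. We realize this coupling by a predictable drift through an all-pass filter; see [12] for a different way of hiding a drift. The test builds on the mixture martingales of Robbins and Siegmund [13]. All propositions are proved in the Appendix.

## 2. NOTATIONS

Norms and inner products are Euclidean. The empirical mean of a process $U$ is $\langle U\rangle_n=n^{-1}\sum_{k\le n}U_k$. The mean norm of a standard Gaussian vector in $\mathbb R^k$ is $\mu_k$, so that $\mu_k\ge\sqrt{2k/\pi}$ and $\mu_k\sim\sqrt k$. The vector $e$ is a fixed unit vector. For $\alpha\in(0,1/2)$, let $z_\alpha$ be the standard normal quantile of order $1-\alpha$, and put

$$L=\log\frac1\alpha,\qquad \kappa(\alpha)=(1-2\alpha)\log\frac{1-\alpha}{\alpha}.$$

For $\alpha\le1/4$ we have $0\le L-\kappa(\alpha)\le1$.

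We use *Wald's inequality* [1], which is the data processing inequality at a stopping time. Suppose that a test between two laws $\mathbb P$ and $\mathbb Q$ stops almost surely at a time $T$ and errs with probability at most $\alpha$ under each. If $p_n,q_n$ are the joint densities of the first $n$ observations, then

$$\mathbb E_{\mathbb P}\log(p_T/q_T)\ge\kappa(\alpha).\tag{1}$$

## 3. MATHEMATICAL FORMULATION AND ANALYSIS

We observe $Y_n=\Xi_n+X_n\in\mathbb R^d$ on a space with a filtration $(\mathcal F_n)_{n\ge0}$. The noise $X_n\sim\mathcal N(0,I_d)$ is $\mathcal F_n$-measurable and independent of $\mathcal F_{n-1}$. The signal $\Xi_n$ is $\mathcal F_{n-1}$-measurable and otherwise arbitrary. Write $S_n=\sum_{k\le n}\Xi_k$ and $W_n=\sum_{k\le n}X_k$. After subtracting the nominal value, the hypotheses are that, almost surely,

$$\mathcal H_0:\ \|\langle\Xi\rangle_n\|\le\tau_0\ \text{ for all }n\ge N_0,\qquad \mathcal H_1:\ \|\langle\Xi\rangle_n\|\ge\tau_1\ \text{ for all }n\ge N_0.\tag{2}$$

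The gap is $\Delta=\tau_1-\tau_0$.

**Assumption 3.1** For some $R>1$, we have $0<\tau_0<\tau_1\le R\tau_0$ and $\Delta\le R$. Moreover $N_0\le\lceil d/\Delta^2\rceil$ and $\alpha\le1/4$.

This assumption is in force throughout, with $R$ fixed. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $R$ and may change from line to line.

**Remark 1** Every fixed pair $0<\tau_0<\tau_1$ is covered by some $R$. The samples $\Xi_n$ and $X_n$ are independent for each $n$, as in [5]. All signals in our lower bounds satisfy (2) with $N_0=1$.

A test consists of a stopping time $T$ of the observations and a terminal decision, both possibly randomized. It has *level* $\alpha$ if, for every signal satisfying $\mathcal H_0$ or $\mathcal H_1$, it stops almost surely and errs with probability at most $\alpha$. For $i\in\{0,1\}$, define

$$\mathsf N_i=\inf_{\text{level }\alpha}\ \sup_{\mathcal H_i}\ \mathbb E T,\qquad \mathcal E_i=\frac{\Delta^2}{2}\mathsf N_i-\kappa(\alpha),\qquad r_i=\frac{\tau_{1-i}}{\tau_i}.\tag{3}$$

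Applying (1) to the constant signals $\tau_0e$ and $\tau_1e$ gives Wald's bound $\mathsf N_i\ge2\kappa(\alpha)/\Delta^2$. Thus $\mathcal E_i\ge0$ is the normalized excess over that bound. We first show that feedback can make an initial stretch of data useless.

**Proposition 3.2** For every $\varepsilon\in(0,1/2)$ there is $\gamma_\varepsilon>0$ with the following property. Let $d\ge2$, $d^2\Delta\le\gamma_\varepsilon$ and $B=\lfloor4(1-\varepsilon)(d-1)/\Delta^2\rfloor$. There are two signals, one satisfying each hypothesis, such that:

(i) the two laws of $(Y_1,\dots,Y_B)$ are within $\varepsilon$ in total variation;

(ii) under each of the two signals, every test of level $\alpha$ has

$$\mathbb ET\ge(1-\varepsilon-2\alpha)B+(1-\varepsilon)\frac{2}{\Delta^2}\,\kappa\Big(\frac{\alpha}{1-\varepsilon}\Big).$$

So the blind period is added to Wald's sample size. The next result exhibits a second loss, which grows with the required confidence.

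**Proposition 3.3** Let $d\ge2$ and $i\in\{0,1\}$.

(i) If $L\ge Cd$, then $\mathcal E_i\ge c\,d^{2/3}L^{1/3}$.

(ii) If $d\to\infty$ and $L/d\to\infty$, then $\mathcal E_i\ge(1-o(1))\,\frac94(2r_id)^{2/3}L^{1/3}$.

The exponent has a geometric origin. By turning through a small angle $\vartheta$ in response to the noise already seen, the signal cancels evidence of order $\vartheta\sqrt{dL}$. The turn is visible, but it increases the squared distance to the other hypothesis only by order $\vartheta^4L$. The best angle gives $d^{2/3}L^{1/3}$. Next, we construct a test that loses no more than this.

## 4. SEQUENTIAL TEST

The test uses one statistic in favor of each hypothesis. Fix $i$ and abbreviate

$$\sigma=\tau_i,\qquad\tau=\tau_{1-i},\qquad r=\tau/\sigma,\qquad s=\operatorname{sign}(\sigma-\tau).\tag{4}$$

The buffer is $M=\lceil108R^5d/\Delta^2\rceil$, whose constant is not optimized. Set $a_{M-1}=0$ and, for $n\ge M$,

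$$\phi_n=\Big(\frac{d}{2r^2\Delta^2n}\Big)^{1/3},\quad a_n=(1-r)n\phi_n,\quad h_n=n-a_n,\quad g_n=n-a_{n-1},\quad\eta_n=a_n-a_{n-1}.$$

Then $\phi_n\le1/(6R)$, $5n/6\le h_n\le7n/6$, and every $\eta_n$ has sign $s$. Define the recursive mean

$$m_M=\langle Y\rangle_M,\qquad m_n=m_{n-1}+\frac{Y_n-m_{n-1}}{g_n}\quad(n>M).\tag{5}$$

It weights recent samples slightly more than the empirical mean does when $i=1$, and slightly less when $i=0$. The statistic is

$$\Lambda^{(i)}_n=\frac{\big[s(h_n\|m_n\|-\tau n)\big]_+^2}{2h_n}+\sum_{k=M}^n\frac{\eta_k}{2}\Big(\|m_k\|^2-\frac{\tau^2k^2}{g_kh_k}\Big)-\frac d2\sum_{k=M}^{n-1}\frac1{h_k}.\tag{6}$$

It is updated in $O(d)$ operations per sample. Let $x>d/2$ solve $x-\frac d2-\frac d2\log\frac{2x}{d}=L$. The test stops at $T=\min\{n:D_M(n)\ne\infty\}$, where $D_M(n)=\infty$ for $n<M$ and, for $n\ge M$,

$$D_M(n)=\begin{cases}1&\text{if }\Lambda_n^{(1)}\ge x,\\0&\text{if }\Lambda_n^{(0)}\ge x>\Lambda_n^{(1)},\\\infty&\text{otherwise.}\end{cases}\tag{7}$$

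**Proposition 4.1** For every $d\ge1$, the false alarm and missed detection probabilities of (7) are at most $\alpha$, for all signals satisfying $\mathcal H_0$ and $\mathcal H_1$, respectively.

**Proposition 4.2** For every $d\ge1$ and every signal satisfying $\mathcal H_i$, the test (7) has

$$\frac{\Delta^2}{2}\,\mathbb ET\le L+\frac94(2r_id)^{2/3}L^{1/3}+C\big(d+d^{5/6}L^{1/6}\big).$$

These bounds match those of Section 3, which gives the main theorem.

**Theorem 4.3** Under Assumption 3.1, the following hold for $i\in\{0,1\}$.

(i) If $d\ge2$, and either $L\ge Cd$ or $d^2\Delta\le c$, then

$$c\,\big(d+d^{2/3}L^{1/3}\big)\ \le\ \frac{\Delta^2}{2}\mathsf N_i-\kappa(\alpha)\ \le\ C\,\big(d+d^{2/3}L^{1/3}\big).$$

The upper bound needs none of these extra conditions.

(ii) If $d\to\infty$ and $L/d\to\infty$, then

$$\mathsf N_i=\frac{2}{\Delta^2}\Big[L+\Big(\frac94+o(1)\Big)\Big(\frac{2d\,\tau_{1-i}}{\tau_i}\Big)^{2/3}L^{1/3}\Big].$$

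(iii) If $L\to\infty$, $L/d\to0$ and $d^2\Delta\to0$, then $\mathsf N_i=(4+o(1))\,d/\Delta^2$.

In each case a single test attains the upper bound under both hypotheses. In (i) and (ii) it is the test (7).

*Proof.* Propositions 4.1 and 4.2 give the upper bounds in (i) and (ii). Proposition 3.3 gives the lower bound in (ii), and the lower bound in (i) when $L\ge C_0d$ for some $C_0\ge1$.

Suppose that $L<C_0d$. Since $\alpha\kappa'(\alpha)$ is bounded on $(0,1/2)$, Proposition 3.2 gives, for $d^2\Delta\le\gamma_\varepsilon$,

$$\mathcal E_i\ge(\tfrac12-\varepsilon)\big(2(1-\varepsilon)(d-1)-\tfrac12\Delta^2\big)-\varepsilon(L+C).$$

This is at least $d/4$ when $\varepsilon$ and $d^2\Delta$ are small in terms of $C_0$, which completes (i).

The lower bound in (iii) follows from Proposition 3.2 by letting $\varepsilon\to0$. For the upper bound, take $N=\lceil4(\sqrt d+\sqrt{2L})^2/\Delta^2\rceil$ samples and compare $\|\langle Y\rangle_N\|$ with $(\tau_0+\tau_1)/2$. An error requires $\|W_N\|/\sqrt N\ge\sqrt d+\sqrt{2L}$, which has probability at most $\alpha$ by Gaussian concentration. ∎

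## 5. COMPARISONS AND DISCUSSION

We now show that both terms of Theorem 4.3 are due to feedback, and that the usual thresholds do not attain the second.

### 5.1. Signals without feedback

**Proposition 5.1** Restrict (2) to signals independent of the whole noise sequence.

(i) For fixed $d$, $\tau_0$ and $\alpha$, as $\Delta\to0$, a fixed-sample test has level $\alpha$ with $(4z_\alpha^2+o(1))/\Delta^2$ samples.

(ii) For fixed $d$, $\tau_0$ and $\tau_1$, as $\alpha\to0$, the excess in (3) is $O(\log L)$.

For example, take $d=100$, $\alpha=0.01$ and a sufficiently small gap. Without feedback, $22/\Delta^2$ samples suffice. With feedback, Proposition 3.2 shows that every sequential test needs more than $397/\Delta^2$ samples on average for some signal.

### 5.2. Thresholds on the empirical mean

**Proposition 5.2** Fix $d\ge1$, $\tau_0$ and $\tau_1$. Suppose that a test of level $\alpha$ can decide $\mathcal H_1$ at time $n$ only if $\|\langle Y\rangle_n\|\ge\tau_0+z_\alpha/\sqrt n$. Then, as $\alpha\to0$,

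$$\sup_{\mathcal H_1}\frac{\Delta^2}{2}\,\mathbb ET\ge L+\mu_d\sqrt L-O(\log L).$$

The condition holds for every deterministic upper threshold whose crossing probability under $\mathcal H_0$ is at most $\alpha$ at each single time. This includes the Marcum threshold of [5], with any buffer and any tolerance at least $\tau_0$. It also includes the inversion of confidence balls with deterministic radii centered at $\langle Y\rangle_n$. By Proposition 4.2, the test (7) therefore has a smaller worst-case expected sample size under $\mathcal H_1$ for small $\alpha$, even in the scalar setting of [5].

### 5.3. Comparison

Table 1: Worst-case normalized excess under $\mathcal H_1$, for fixed $d\ge2$, fixed tolerances and $\alpha\to0$.

| Signals | Test | Excess over Wald's bound |
|---|---|---|
| Independent of the noise | Optimal | $O(\log L)$ |
| Closed loop | Optimal, and also (7) | $\Theta(L^{1/3})$ |
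| Closed loop | As in Proposition 5.2 | at least $(\mu_d-o(1))L^{1/2}$ |

## 6. CONCLUSION AND FUTURE WORK

For closed-loop signals in dimension $d\ge2$, we determined the order of the excess over Wald's bound at high confidence or small gap, and its exact constants in two high-dimensional limits. Several questions remain open: the exact constant of the $L^{1/3}$ term for fixed $d$, the order of the excess for $d=1$, and the range where $L=O(d)$ and $d^2\Delta$ is not small.

## APPENDIX

### A. Proof of Proposition 3.2

Put $\gamma=d^2\Delta$, $\theta=\gamma^{2/3}d^{-3/2}$, $n_0=\lceil\gamma^{1/4}/\Delta^2\rceil$ and $b=\Delta n_0$. Limits are taken as $\gamma\to0$ with $\varepsilon$ fixed, uniformly in $d$. Note that $n_0\to\infty$ and $n_0/B\to0$.

*A common transformation.* Given a sequence $(Z_n)$, set $u_n=e$ for $n\le n_0$ and $Q_{n_0}=2be$. For $n>n_0$, set

$$u_n=\frac{Q_{n-1}}{\|Q_{n-1}\|},\qquad P_n=I-u_nu_n^{\top},\qquad Q_n=Q_{n-1}+(1+\cos\theta)P_nZ_n.$$

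For $n\le B$, the observations will be $Y_n=Z_n+\tau_0(nu_n-(n-1)u_{n-1})$. Since $u_n$ depends only on $Z_1,\dots,Z_{n-1}$, this map from $Z$ to $Y$ is invertible. For the null signal take $Z=X$, so that $S_n=\tau_0nu_n$.

*A provisional alternative.* Take $Z_n=X_n+\omega_n$, with $\omega_n=2\Delta e$ for $n\le n_0$. Let $U_{n_0}$ be an $\mathcal F_0$-measurable standard Gaussian vector. For $n>n_0$, set

$$\omega_n=\tan\theta\,P_nU_{n-1},\qquad U_n=(I-P_n)U_{n-1}+P_n(\cos\theta\,U_{n-1}-\sin\theta\,X_n).$$

Suppose that $U_{n-1}$ is standard Gaussian given $Z_1,\dots,Z_{n-1}$. Under this conditioning, $U_n$ and $Z_n$ are jointly Gaussian, centered and uncorrelated, with covariances $I$ and $I+\tan^2\theta\,P_n$. By induction, this holds for every $n>n_0$.

The Kullback–Leibler divergence of $(Z_1,\dots,Z_B)$ from the standard Gaussian law is therefore at most

$$2\Delta^2n_0+\tfrac14Bd\tan^4\theta=O(\gamma^{1/4}).$$

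By Pinsker's inequality, the two laws of $(Y_1,\dots,Y_B)$ are at total variation distance $o(1)$.

*The constraint holds with high probability.* The recursion gives $U_n-U_{n-1}=(\sec\theta-1)P_nU_{n-1}-\sin\theta\,P_nZ_n$. Hence

$$\omega_n=Q_n-Q_{n-1}+\cot(\theta/2)(U_n-U_{n-1}).$$

Summing, and using $\langle Q_n,u_n\rangle=\|Q_{n-1}\|$, we get for $n_0<n\le B$

$$\langle S_n,u_n\rangle\ge\tau_0n+\|Q_{n-1}\|-\frac4\theta\max_{n_0\le k\le B}\|U_k\|.\tag{8}$$

We have $b\theta\ge\gamma^{-1/12}\sqrt d$, $B\le4d^5/\gamma^2$ and $\mathbb P(\|U_k\|^2>yd)\le2^{d/2}e^{-yd/4}$. By a union bound, the subtracted term in (8) is at most $\varepsilon b/4\le\varepsilon\Delta n/4$ with probability $1-o(1)$.

The increments of $\|Q_n\|^2$ are iid with law $(1+\sec\theta)^2\chi^2_{d-1}$. By Chernoff's bound, with probability $1-o(1)$,

$$\|Q_{n-1}\|^2\ge4b^2+4(1-\varepsilon/4)(d-1)(n-1-n_0)\quad\text{for all }n>3n_0/2.$$

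For small $\gamma$, the affine function on the right exceeds the convex function $(1+\varepsilon/4)^2\Delta^2n^2$ at $n=n_0+1$ and at $n=B$, hence in between. For $n\le3n_0/2$ we have $\|Q_{n-1}\|\ge2b\ge(1+\varepsilon/4)\Delta n$ directly. Thus, with probability $1-o(1)$,

$$\langle S_n,u_n\rangle\ge\tau_1n\quad\text{for all }n\le B,\tag{9}$$

the case $n\le n_0$ being immediate.

*Completing the signals.* From the first time the provisional signal violates (9), replace it by $S_n=\tau_1ne$. This preserves predictability, since $S_n$ and $u_n$ are $\mathcal F_{n-1}$-measurable. If there is no violation, continue with $\Xi_n=\tau_1u_B$ for $n>B$. Continue the null signal with $\Xi_n=\tau_0u_B$. Both signals now satisfy (2).

For small $\gamma$, there is a probability law $\nu$ such that $(1-\varepsilon)\nu$ lies below both the null law of $(Y_1,\dots,Y_B)$ and its alternative law restricted to the event (9). This proves (i).

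Let $\mathbb P_i'$ draw $(Y_1,\dots,Y_B)$ from $\nu$ and then draw iid $\mathcal N(\tau_iu_B,I)$ samples. The law of $Y$ under the $i$th signal is at least $(1-\varepsilon)\mathbb P'_i$. Under $\mathbb P_i'$, the test therefore errs with probability at most $\alpha'=\alpha/(1-\varepsilon)$. Since $\mathbb P_0'$ and $\mathbb P_1'$ agree up to time $B$, we have $\mathbb P_i'(T\le B)\le2\alpha'$. Also, (1) gives $\frac{\Delta^2}2\mathbb E_i'(T-B)_+\ge\kappa(\alpha')$. Hence $\mathbb E_i'T\ge(1-2\alpha')B+2\kappa(\alpha')/\Delta^2$. Multiplying by $1-\varepsilon$ proves (ii). ∎

### B. Proof of Proposition 3.3

Use the notation (4). Fix $\delta\in(0,1/2]$ and an integer $K$ with $2\le K\le d$. In this proof, constants may depend on $K$ and $\delta$, and limits are taken as $L/d\to\infty$.

Put $p=\lfloor2(1-\delta)L/(K\Delta^2)\rfloor$ and $N=Kp$. Split $\{1,\dots,N\}$ into $K$ consecutive blocks of length $p$. Let $f(t)=\max(t,1/K)^{-1/3}-1$ on $[0,1]$ and $f(t)=0$ for $t>1$. Set

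$$f_j=f(\tfrac jK)-f(\tfrac{j+1}K),\qquad I_K=\sum_{j=1}^{K-1}\sqrt{f_j/K},$$

$$A=2(1-\delta)^2\mu_{d-K+1}I_K\sqrt{rL},\qquad\lambda=\Big(\frac{3A}{4L}\Big)^{2/3}=o(1).$$

Let $\rho_n=n(1+\lambda f(n/N))$ and $v_n=\rho_n-\rho_{n-1}$. Then $v_n=1+O(\lambda)$, and $v_n=1$ for $n>N$. Since $f(1)=0$, Jensen's inequality and integration by parts give

$$\sum_{n\le N}v_n^2\le N\int_0^1\big(1+\lambda(tf)'\big)^2dt=N\Big(1+\lambda^2\int_0^1t^2f'^2\,dt\Big)\le N\Big(1+\frac{\lambda^2}3\Big).\tag{10}$$

*The signal.* Let $G_j=\sum v_nX_n$, summed over block $j$, and let $e_0=e$. For $j=1,\dots,K-1$ and each value of $(e_0,\dots,e_{j-1})$, fix a symmetric $\delta$-net of the unit sphere of their orthogonal complement, with at most $2(3/\delta)^d$ points. Let $e_j$ minimize $(\sigma-\tau)\langle\,\cdot\,,G_j\rangle$ over that net. The minimizer is almost surely unique.

Take positive numbers $\epsilon_j$ with $\epsilon_j^2=2r(1-\delta)\lambda f_j$ for $1\le j<K$, and choose $\epsilon_0$ so that $u=\sum_{j<K}\epsilon_je_j$ is a unit vector. For $n$ in block $j$, let $u_n$ be the unit vector along $\sum_{l<j}\epsilon_le_l$. Let $u_n=u$ for $n>N$. The signal with $S_n=\sigma nu_n$ is predictable and satisfies $\mathcal H_i$. Denote the law of its observations by $\mathbb P$.

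*Comparison signals.* The tuple $\mathbf e=(e_j)$ has $J$ possible values, with $\log J=O(d)$. For each value, define a deterministic signal by

$$S_n^{\mathbf e}=\sigma nu_n-(\sigma-\tau)\rho_nu.$$

With $y=\lambda f(n/N)$,

$$\tau^2-\|S_n^{\mathbf e}/n\|^2=(\sigma-\tau)\big[2\tau y-(\sigma-\tau)y^2-2\sigma(1+y)(1-\langle u_n,u\rangle)\big].$$

In block $j$ we have $1-\langle u_n,u\rangle^2=2r(1-\delta)\lambda f(j/K)\le2r(1-\delta)y$. So the bracket is at least $\sigma(2r\delta y-O(y^2))\ge0$. It vanishes for $n>N$. Hence every $S^{\mathbf e}$ satisfies $\mathcal H_{1-i}$. Let $\mathbb Q$ be the uniform mixture of the $J$ resulting laws.

*The likelihood ratio.* Keeping only the mixture component indexed by the realized $\mathbf e$, we obtain under $\mathbb P$, for $n\ge N$,

$$\log\frac{p_n}{q_n}\le\log J+\ell_n,\qquad\ell_n=\sum_{k\le n}\Big[(\sigma-\tau)v_k\langle u,X_k\rangle+\frac{\Delta^2v_k^2}2\Big].\tag{11}$$

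We have $\mathbb E\langle e_j,G_l\rangle=0$ for $l>j$, by independence. The same holds for $l<j$, because symmetry of the net gives $\mathbb E[e_j\mid\mathcal F_{(j-1)p}]=0$. For $l=j$, the net property gives

$$(\sigma-\tau)\,\mathbb E\langle e_j,G_j\rangle\le-(1-\delta)(1-O(\lambda))\,\Delta\sqrt p\,\mu_{d-j}.$$

Together with (10), this yields $\mathbb E\ell_N\le\Delta^2N/2-\Gamma$, where

$$\Gamma=(1-o(1))A\sqrt\lambda-L\lambda^2/3=(1-o(1))(3A/4)^{4/3}L^{-1/3}.$$

Take a test of level $\alpha$. We may assume $\mathbb ET<\infty$. Apply (1) at $T'=\max(T,N)$, and apply Wald's identity to the terms of (11) after time $N$. The result is

$$\tfrac12\Delta^2\,\mathbb ET'\ge\kappa(\alpha)+\Gamma-\log J.\tag{12}$$

*Early stopping is negligible.* Separate the wrong decision from the correct one, and change measure on the latter:

$$\mathbb P(T\le N)\le\alpha+\alpha Je^{(1-\delta/2)L}+\mathbb P\big(\ell_N>(1-\delta/2)L\big).$$

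Put $v=\Delta^2\sum_{n\le N}v_n^2\sim2(1-\delta)L$. Then $\ell_N\le v/2+\sqrt v\,\|G\|$ for a standard Gaussian vector $G$. Since $d=o(L)$, all three terms are $O(e^{-cL})$. Thus $\Delta^2\,\mathbb E(T'-T)=o(1)$, and (12) gives $\mathcal E_i\ge\Gamma-O(d)$.

Taking $K=2$ and $\delta=1/2$ proves (i). For (ii), use $\mu_{d-K+1}\sim\sqrt d$, and then let $\delta\to0$ and $K\to\infty$. We have

$$I_K\ge\frac1{\sqrt3K}\sum_{j=2}^K(j/K)^{-2/3}\longrightarrow\sqrt3,$$

and $(3\sqrt3/2)^{4/3}=\frac94\,2^{2/3}$. ∎

### C. Proofs of Propositions 4.1 and 4.2

Fix $i$ and write $\Lambda_n=\Lambda_n^{(i)}$. Set $V_n=h_nm_n-S_n$ and $V_n^-=g_nm_n-S_n$. For $n>M$ we have $g_n=h_{n-1}+1$. So (5) gives $V_M^-=W_M$ and $V_n^-=V_{n-1}+X_n$ for $n>M$. Both proofs use the identity

$$\frac{\|gm-S\|^2}{g}-\frac{\|hm-S\|^2}{h}=(g-h)\Big(\|m\|^2-\frac{\|S\|^2}{gh}\Big),\tag{13}$$

valid for all vectors $m,S$ and nonzero reals $g,h$.

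**Proof of Proposition 4.1.** Define

$$F_n=\frac{\|W_M\|^2}{2M}+\sum_{k=M+1}^n\Big[\frac{\|V_k^-\|^2}{2g_k}-\frac{\|V_{k-1}\|^2+d}{2h_{k-1}}\Big].$$

For a standard Gaussian vector $X$,

$$\mathbb E\exp\frac{\|v+X\|^2}{2(h+1)}=(1+1/h)^{d/2}\exp\frac{\|v\|^2}{2h}\le\exp\frac{\|v\|^2+d}{2h}.$$

So $e^{F_n-F_M}$ is a supermartingale, whatever the signal. By (13),

$$F_n=\frac{\|V_n\|^2}{2h_n}+\sum_{k=M}^n\frac{\eta_k}2\Big(\|m_k\|^2-\frac{\|S_k\|^2}{g_kh_k}\Big)-\frac d2\sum_{k=M}^{n-1}\frac1{h_k}.$$

Under $\mathcal H_{1-i}$ we have $s(\tau k-\|S_k\|)\ge0$ for $k\ge M$. Comparing with (6) term by term gives $\Lambda_n\le F_n$. Apply Ville's maximal inequality conditionally on $\mathcal F_M$. With $\beta=1-d/(2x)$,

$$\mathbb P\big(\sup_n\Lambda_n\ge x\big)\le\mathbb E\min(1,e^{F_M-x})\le\mathbb Ee^{\beta(F_M-x)}=e^{-\beta x}(1-\beta)^{-d/2}=\alpha.\qquad∎$$

**Proof of Proposition 4.2.** Assume $\mathcal H_i$, so that $s(\|S_n\|-\sigma n)\ge0$ for $n\ge M$. Put $q=1-r$ and

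$$w_n=\frac q{a_n}-\frac r{h_n}=\frac{1-\phi_n}{\phi_nh_n},\qquad b_n=\frac{\Delta^2n^2(1-\phi_n)}{2h_n}=\frac{\Delta^2n}2-\frac{\tau(\sigma-\tau)}2\,\frac{na_n}{h_n}.$$

*Step 1: a minorant.* The triangle inequality gives $s(h_n\|m_n\|-\tau n)\ge\Delta n-\|V_n\|$. The function

$$v\mapsto\frac{(\Delta n-v)_+^2}{2h_n}+\frac{w_nv^2}2$$

is $w_n$-strongly convex, with minimum $b_n$ at $v=\Delta n\phi_n$. Let $\Sigma_n$ denote (6) without its first term, and put $\Psi_n=b_n-\frac12w_n\|V_n\|^2+\Sigma_n$. Then

$$\Lambda_n\ge\Psi_n+\tfrac12w_n\big(\|V_n\|-\Delta n\phi_n\big)^2.\tag{14}$$

*Step 2: increments.* Let $n>M$ and write $a=a_{n-1}$, $g=g_n$, $\eta=\eta_n$ and $A=nm_n-S_n$. Then $V_n^-=A-am_n$ and $V_n=A-a_nm_n$. Apply (13) with $(a_n,a,A)$, and again with $(g,h_n,S_n)$, in place of $(g,h,S)$. Since $q+r=1$,

$$w_n\|V_n\|^2-w_{n-1}\|V_n^-\|^2=\eta\|m_n\|^2-\frac{q\eta\|A\|^2}{aa_n}-\frac{r\eta\|S_n\|^2}{gh_n}+\frac{r\|V_n^-\|^2}{gh_{n-1}}.$$

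The term $\eta\|m_n\|^2$ cancels against the increment of $\Sigma_n$. Therefore

$$\Psi_n-\Psi_{n-1}=b_n-b_{n-1}+\frac{\Omega_n}2-\frac d{2\phi_{n-1}h_{n-1}}-\zeta_n,\tag{15}$$

where

$$\Omega_n=\frac{q\eta\|A\|^2}{aa_n}+\frac{\eta(r\|S_n\|^2-\tau^2n^2)}{gh_n}-\frac{r\|V_n^-\|^2}{gh_{n-1}},$$

$$\zeta_n=\tfrac12w_{n-1}\big(2\langle V_{n-1},X_n\rangle+\|X_n\|^2-d\big).$$

Since $nV_n^-=gA-aS_n$, the choice $\epsilon=6R\phi_n\le1$ gives

$$n^2\|V_n^-\|^2\le\frac2\epsilon g^2\|A\|^2+(1+\epsilon)a^2\|S_n\|^2.$$

Insert this in $\Omega_n$. The resulting coefficient of $\|A\|^2$ is nonnegative, because

$$\frac{q\eta}{aa_n}=\frac1{(n-1)\phi_{n-1}}-\frac1{n\phi_n}\ge\frac2{3n^2\phi_n}=\frac{4R}{\epsilon n^2}\ge\frac{2rg}{\epsilon n^2h_{n-1}}.$$

The coefficient of $\|S_n\|^2$ is

$$\frac rg\Big[\frac\eta{h_n}-\frac{(1+\epsilon)a^2}{n^2h_{n-1}}\Big].$$

It is negative if $s=-1$. If $s=1$ it is nonnegative, since $\eta\ge\frac23q\phi_n$, $a\le qn\phi_n$, $h_n\le2h_{n-1}$ and $q\phi_n\le1/6$. In both cases, replacing $\|S_n\|$ by $\sigma n$ gives a lower bound:

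$$\Omega_n\ge\tau(\sigma-\tau)\frac{n^2\eta}{gh_n}-(1+\epsilon)\tau\sigma\frac{a^2}{gh_{n-1}}.$$

A direct computation also gives

$$b_n-b_{n-1}=\frac{\Delta^2}2-\frac{\tau(\sigma-\tau)}2\Big[\frac{n^2\eta}{gh_n}-\frac{a^2}{gh_{n-1}}\Big].$$

The terms in $\eta$ cancel in (15), and we are left with

$$\Psi_n-\Psi_{n-1}\ge\frac{\Delta^2}2-\frac{(\tau^2+\epsilon\tau\sigma)a^2}{2gh_{n-1}}-\frac d{2\phi_{n-1}h_{n-1}}-\zeta_n.$$

Now use $\tau|a_k|=r\Delta k\phi_k$, $d=2r^2\Delta^2k\phi_k^3$ and $k/h_k\le1+C\phi_k$. We obtain

$$\Psi_n-\Psi_{n-1}\ge\frac{\Delta^2}2-\pi_{n-1}-\zeta_n,\qquad\pi_k=\frac32r^2\Delta^2\phi_k^2+\frac{Cd}k.\tag{16}$$

Since $\sum_{k=M}^{n-1}\phi_k^2\le3n\phi_n^2$,

$$\sum_{k=M}^{n-1}\pi_k\le\frac94(2rd)^{2/3}\Big(\frac{\Delta^2n}2\Big)^{1/3}+Cd\Big(1+\log\frac nM\Big).\tag{17}$$

*Step 3: the initial value.* Write $\xi=S_M/M$ and $W=W_M$. Using $V_M=W-a_Mm_M$ and (13), we find

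$$2\Psi_M=\Delta^2M+\frac{ra_MM}{h_M}(\|\xi\|^2-\sigma^2)+2q\langle W,\xi\rangle+\Big(2q+r-\frac1{\phi_M}\Big)\frac{\|W\|^2}M.$$

Let $y=\big|\|\xi\|-\sigma\big|$. The second term is at least $r|a_M|My^2/h_M$. The third is at least $-2\Delta\|W\|-2|q|y\|W\|$. Complete the squares in $y$ and in $\Delta$, and note that $\phi_M\ge c$. This gives $\Psi_M\ge-C\|W_M\|^2/M$.

*Step 4: optional stopping.* By (16) and Step 3,

$$\tilde\Psi_n:=-C\frac{\|W_M\|^2}M+\sum_{k=M+1}^n\Big(\frac{\Delta^2}2-\pi_{k-1}-\zeta_k\Big)\le\Psi_n.$$

Let $T'$ be the first $n\ge M$ with $\Lambda_n\ge x$, truncated at a fixed time larger than $M$. For $k>M$, on $\{T'\ge k\}$, (14) gives

$$\tilde\Psi_{k-1}+\tfrac12w_{k-1}\big(\|V_{k-1}\|-\Delta(k-1)\phi_{k-1}\big)^2<x.\tag{18}$$

By induction on $k$, (18) shows that $\zeta_k\mathbf 1_{\{T'\ge k\}}$ is integrable. It therefore has mean zero.

Let $G_k$ be the component of $X_k$ along $V_{k-1}$, or along $e$ if $V_{k-1}=0$, and put $G_M=0$. For $k>M$, it is standard normal and independent of $\mathcal F_{k-1}$. Since $nw_n\phi_n\le1$ and $dw_n\le C$, completing a square gives

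$$-\zeta_k\le\tfrac12w_{k-1}\big(\|V_{k-1}\|-\Delta(k-1)\phi_{k-1}\big)^2+\Delta|G_k|+C.$$

With (18), this bounds the overshoot: $\tilde\Psi_{T'}\le x+C+\Delta|G_{T'}|$. Moreover,

$$\mathbb E|G_{T'}|\le\Big(\mathbb E\sum_{M<k\le T'}G_k^6\Big)^{1/6}\le(15\,\mathbb ET')^{1/6}.$$

Put $t=\Delta^2\mathbb ET'/2$, so that $t\ge d$. Take expectations, apply Jensen's inequality to (17), and use $\Delta^2M\le Cd$ and $\Delta\le R$:

$$t\le x+\tfrac94(2rd)^{2/3}t^{1/3}+Cd^{5/6}t^{1/6}.$$

The definition of $x$ gives $x\le L+Cd(1+\log(1+L/d))$. So first $t\le C(L+d)$, and then $t\le L+C(d+d^{2/3}L^{1/3})$. One more substitution gives the bound of the proposition for $t$. Finally, remove the truncation by monotone convergence, and note that $T$ is at most the untruncated time. ∎

### D. Proofs of Propositions 5.1 and 5.2

Here constants may depend on all parameters held fixed. For $\rho>0$, a unit vector $u$ and any vector $G$,

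$$0\le\|\rho u+G\|-\rho-\langle u,G\rangle\le\|G\|^2/(2\rho).\tag{19}$$

**Proof of Proposition 5.1.** Given the signal, $\sqrt n\|\langle Y\rangle_n\|$ has the law of $\|\rho e+G\|$, where $G$ is standard Gaussian and $\rho=\sqrt n\|\langle\Xi\rangle_n\|$. This law increases stochastically with $\rho$, so the worst case under $\mathcal H_i$ is $\rho=\tau_i\sqrt n$. By (19), $\|\rho e+G\|-\rho$ tends to $\mathcal N(0,1)$ in law as $\rho\to\infty$. The midpoint threshold then proves (i).

For (ii), use (7) with $a_n\equiv0$. The proof of Proposition 4.1 applies unchanged. For $n\ge M$, under $\mathcal H_i$,

$$\mathbb P(T>n)\le\mathbb P\Big(\Delta\sqrt n<\sqrt{2x+d\log n}-s\langle e,G\rangle+\frac{\|G\|^2}{2\sigma\sqrt n}\Big).$$

The terms with $n>L^2$ sum to $O(1)$. For $L/\Delta^2\le n\le L^2$, the event on the right implies $\Delta\sqrt n<H$, where

$$H=\sqrt{2L}-s\langle e,G\rangle+C(\log L+\|G\|^2)/\sqrt L.$$

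Summing over $n$ gives $\Delta^2\mathbb ET\le\mathbb E\max(L,H^2)+O(1)=2L+O(\log L)$. ∎

**Proof of Proposition 5.2.** Let $N=z_\alpha^2/\Delta^2$, so that $\Delta^2N/2=L-O(\log L)$. Put $k=\lfloor N/2\rfloor$ and $u=-W_k/\|W_k\|$. Take $S_n=\tau_1ne$ for $n\le k$ and $S_n=\tau_1nu$ afterwards.

Call $n$ a *crossing* if $\|S_n+W_n\|\ge\tau_0n+\Delta\sqrt{Nn}$. A crossing requires $\|W_n\|\ge\Delta\sqrt n(\sqrt N-\sqrt n)$. Its absence requires $\|W_n\|\ge\Delta\sqrt n(\sqrt n-\sqrt N)$. In particular, a crossing by time $k$ has probability $O(e^{-cN})$.

Let $T'$ be the first crossing after $k$, truncated at $\lfloor2N\rfloor$. Deciding $\mathcal H_1$ requires a crossing, so $\mathbb ET\ge\mathbb ET'-o(1)$.

Put $H=\max_{n\le2N}\|W_n\|$. The two requirements above, applied at $T'$ and at $T'-1$, give $(\sqrt{T'}-\sqrt N)^2\le C(1+H^2/N)$. If $T'$ is a crossing, then (19) and the identity $2\sqrt{NT'}=N+T'-(\sqrt{T'}-\sqrt N)^2$ yield

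$$\tfrac12\Delta(T'-N)\ge-\langle u,W_{T'}\rangle-C(1+H^2/N).$$

If $T'$ is not a crossing, then $H\ge cN$, and the same inequality holds for a suitable $C$. Optional stopping gives $\mathbb E\langle u,W_{T'}\rangle=-\mu_d\sqrt k$, and Doob's inequality gives $\mathbb EH^2=O(N)$. Hence

$$\tfrac12\Delta^2\mathbb ET\ge\tfrac12\Delta^2N+\mu_d\Delta\sqrt k-O(1)=L+\mu_d\sqrt L-O(\log L).\qquad∎$$
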